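# No polynomial acceleration from deterministic balanced step sizes in hyperplane projection and extragradient methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral projection methods and the extragradient method both iterate $z_k=x_k-\alpha_kF(x_k)$, $x_{k+1}=x_k-\zeta_kF(z_k)$. We ask how much the choice of step sizes can improve their worst-case rate. We allow every deterministic adaptive rule and line search whose accepted steps are balanced, meaning that $\zeta_k/\alpha_k$ stays between two positive constants. For each such rule we construct a high-dimensional Lipschitz monotone equation, with non-isolated solutions and an error bound of condition number $\kappa$, on which the rule needs $\Omega(\kappa^2/\log^6\kappa)$ accepted steps. Consequently, over all dimensions, its worst-case residual after $N$ steps is $\Omega(1/(\sqrt N\log^3N))$. A constant step attains both bounds up to the logarithms. For convex optimization we give one explicit function on which every sequence of steps with $0\le\zeta_k\le\Gamma\alpha_k$, where $\Gamma<4$, has R-linear factor at least $1-O(\operatorname{polylog}(\kappa)/\kappa)$.

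*Keywords:* Spectral step size, hyperplane projection, extragradient method, error bound, R-linear convergence, lower bound.

*2020 MSC:* 65K05, 90C25, 90C60, 47H05.

## 1. Introduction

We study the equation
$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$
where $F$ is monotone and $L$-Lipschitz. The case $F=\nabla f$ is smooth convex optimization.

The hyperplane projection technique of Solodov and Svaiter [14] computes a trial point $z_k$ and projects $x_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$. When the search direction is $-F(x_k)$, this gives
$$z_k=x_k-\alpha_kF(x_k),\qquad x_{k+1}=x_k-\zeta_kF(z_k). \tag{1.2}$$
The choice $\zeta_k=\alpha_k$ is the extragradient method [9].

Zhang and Zhou [20] combined the projection with the spectral step of Barzilai and Borwein [2], and many variants followed; see [6] for a recent one. Yu and Gan [19] applied this combination to convex problems with singular solutions and obtained R-linear convergence under a local error bound. Their rate analysis uses a parameter condition that forces $\alpha_k<1/L$, and they ask how to weaken it. Since the purpose of a spectral rule is to take long steps, the underlying question is whether long steps can make (1.2) faster at all.

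For the plain gradient method they can. The silver schedule [1] lowers the dependence on the condition number from $\kappa$ to about $\kappa^{0.786}$. Silver rates are essentially optimal for predetermined nonnegative steps [7, 11], and on smooth convex functions adaptive steps do better still [21]. On bilinear and biaffine games, nonconstant schedules accelerate gradient descent–ascent [13] and the extragradient method [17].

There is also room for improvement on general monotone equations. With a constant step, (1.2) has residual $O(1/\sqrt N)$ [3, 5], whereas anchoring gives $O(1/N)$ [18]. Under an error bound, with restarts for the anchored method, these rates correspond to $\kappa^2$ and $\kappa$. The closest lower bound known to us is that of Golowich, Pattathil, Daskalakis and Ozdaglar [4]. It uses linear operators and concerns stationary methods and short steps, so it does not cover long steps, spectral rules or line searches.

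We show that, up to logarithms, these devices do not help.

- **Convex optimization (Theorem 3.2).** Fix $\Gamma<4$. On one explicit strongly convex function, no sequence with $0\le\zeta_k\le\Gamma\alpha_k$ improves the dependence on $\kappa$ by more than a polylogarithmic factor. The steps may be chosen with full knowledge of the function.
- **Monotone equations (Theorem 4.5, the main result).** Fix any $\Gamma\ge1$. Every deterministic rule whose accepted steps satisfy $\alpha_k/\Gamma\le\zeta_k\le\Gamma\alpha_k$ needs $\Omega(\kappa^2/\log^6\kappa)$ accepted steps on some problem of dimension at most $\kappa^5$. The steps may be arbitrarily long, and rejected trial points are free.

The main proof uses a resisting oracle in the sense of [12] and Kirszbraun's extension theorem [8]. The new ingredient is a nonlinear coupling that turns every accepted long step into a slowly decaying oscillation. Piecewise quadratic counterexamples like the one in Section 3 were used for the heavy-ball method in [10].

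Section 2 describes the class of methods. Sections 3 and 4 prove the two lower bounds, and Section 5 lists what remains open.

## 2. Algorithm and assumptions

**Algorithm 2.1.**

Step 0: Take $x_0\in\mathbb R^n$ and put $k=0$.

Step 1: Evaluate $F(x_k)$. Stop if it is zero.

Step 2: Choose $\alpha_k>0$, put $z_k=x_k-\alpha_kF(x_k)$, and evaluate $F(z_k)$.

Step 3: Choose $\zeta_k\ge0$ and put $x_{k+1}=x_k-\zeta_kF(z_k)$. Increase $k$ by one and return to Step 1.

A step is *accepted* if $\zeta_k>0$ and *rejected* otherwise. Thus a line search is a string of rejected steps followed by an accepted one.

A *deterministic rule* chooses $\alpha_k$ and $\zeta_k$ as arbitrary functions of the problem constants and of all points and values seen so far. It is *$\Gamma$-balanced* if every accepted step satisfies
$$\alpha_k/\Gamma\le\zeta_k\le\Gamma\alpha_k. \tag{2.1}$$

*Remark 2.2.* The extragradient method is $1$-balanced, whatever its step sizes. The relaxed hyperplane projection is
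$$\zeta_k=\gamma\,\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2},\qquad \gamma\in(0,2).$$
Suppose that accepted trial points pass the relative error test of [15],
$$\|F(z_k)-F(x_k)\|\le\sigma\max\{\|F(z_k)\|,\|F(x_k)\|\},\qquad\sigma\in[0,1). \tag{2.2}$$
Then the ratio of the two norms lies in $[1-\sigma,(1-\sigma)^{-1}]$, and the cosine of the angle between the two vectors is at least $1-\sigma$. Hence
$$\gamma(1-\sigma)^2\le\zeta_k/\alpha_k\le\gamma/(1-\sigma).$$
The method is therefore balanced for every spectral formula and every backtracking scheme. Test (2.2) places no a priori cap on $\alpha_k$. It holds automatically if $\alpha_kL\le\sigma$, which covers the unperturbed method of [19] in the regime of its rate analysis.

**Assumptions**

(A1) $F$ is monotone and its zero set $S$ is nonempty.

(A2) $F$ is $L$-Lipschitz.

(A3) There is $\mu>0$ with $\mu\operatorname{dist}(x,S)\le\|F(x)\|$ for all $x$.

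We write $\kappa=L/\mu$. Requiring the error bound globally makes our lower bounds stronger. The benchmark is the following classical estimate (compare [9, 16]).

**Lemma 2.3.** *Assume (A1) and (A2), and let $\alpha_k=\zeta_k=1/(2L)$. Then*
$$\min_{k<N}\|F(x_k)\|\le 3L\operatorname{dist}(x_0,S)/\sqrt N .$$
*Under (A3), each step multiplies $\operatorname{dist}^2(x_k,S)$ by at most $1-3/(16\kappa^2)$. If $F$ is $\mu$-strongly monotone and $\kappa\ge2$, this factor improves to $1-1/(2\kappa)$.*

*Proof.* Let $x^*\in S$ and $\alpha=1/(2L)$. Expanding the square gives
$$\begin{aligned}\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2&=-2\alpha\langle F(z_k),z_k-x^*\rangle+\alpha^2\big(\|F(z_k)-F(x_k)\|^2-\|F(x_k)\|^2\big)\\&\le-\tfrac1L\langle F(z_k),z_k-x^*\rangle-\tfrac34\|z_k-x_k\|^2 .\end{aligned}$$
The first two claims follow from monotonicity and $\|z_k-x_k\|=\|F(x_k)\|/(2L)$. For the last, use $\|z_k-x^*\|^2+\|z_k-x_k\|^2\ge\frac12\|x_k-x^*\|^2$. □

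## 3. Convergence rate for convex optimization

For an integer $\kappa\ge3$, define $f:\mathbb R^\kappa\to\mathbb R$ by
$$f(x)=\sum_{r=1}^{\kappa}f_r(x^r),\qquad f_r(t)=\begin{cases}t^2/(2r),&t\ge0,\\ t^2/2,&t\le0.\end{cases} \tag{3.1}$$
This function is $1/\kappa$-strongly convex, its gradient is $1$-Lipschitz, and its minimizer is $0$. Adding idle variables makes the solution singular and preserves (A1)–(A3).

**Lemma 3.1.** *Let $0<\Gamma<4$ and $0\le\zeta\le\Gamma\alpha$. One step (1.2) for $F=\nabla f$ multiplies a positive coordinate $x^r$ by a factor $\tau_r$ satisfying*
$$\tau_r\ge e^{-b\zeta/r}\quad(r\ge\alpha),\qquad \tau_r=1+\zeta(\alpha/r-1)\quad(r<\alpha).$$
*Here $b$ depends only on $\Gamma$, and $b=1$ is admissible if $\Gamma\le2$.*

*Proof.* The trial coordinate is $(1-\alpha/r)x^r$. It is negative when $r<\alpha$, which gives the second formula. When $r\ge\alpha$, put $v=\zeta/r\in[0,\Gamma]$. Then
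$$\tau_r=1-v(1-\alpha/r)\ge1-v+v^2/\Gamma .$$
This quadratic is positive because $\Gamma<4$, and it equals $1$ at $v=0$. So it is at least $e^{-bv}$ on $[0,\Gamma]$ for some $b$. If $\Gamma\le2$, use $1-v+v^2/2\ge e^{-v}$. □

**Theorem 3.2.** *For each $\Gamma\in(0,4)$ there are constants $C$ and $p$, with $p=4$ if $\Gamma\le2$, such that the following holds. Apply Algorithm 2.1 to (3.1) from $x_0=(1,\dots,1)$, with any steps satisfying $0\le\zeta_k\le\Gamma\alpha_k$. Then, after any number $N$ of accepted steps, the iterate satisfies*
$$\|x_k\|\ge\kappa^{-1/2}\|x_0\|\exp\Big(-\frac{CN\log^p\kappa}{\kappa}\Big).$$

*Proof.* By Lemma 3.1, all coordinates stay positive. Choose $p$ with $0.9(p-1)>b\Gamma$, and put
$$w_r=\log^{-p}(r+2),\qquad \Phi(x)=\sum_{r=1}^\kappa w_r\log x^r .$$
Consider one step $(\alpha,\zeta)$. If $\alpha>\kappa$, no coordinate decreases. Suppose that $\alpha\le\kappa$. The coordinates $r\ge\alpha$ lower $\Phi$ by at most
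$$b\zeta\sum_{r\ge\alpha}\frac{w_r}{r}\le\Big(\frac{b}{p-1}+o(1)\Big)\zeta\log^{1-p}\alpha ,$$
where $o(1)$ refers to $\alpha\to\infty$ and is uniform in $\kappa$ and $\zeta$.

The other coordinates do not decrease, and those with $r\le0.9\alpha$ have $\tau_r\ge1+\zeta/9$. By concavity,
$$\log(1+\zeta/9)\ge\frac{\zeta}{\Gamma\alpha}\log(1+\Gamma\alpha/9).$$
These coordinates therefore raise $\Phi$ by at least $(0.9/\Gamma-o(1))\zeta\log^{1-p}\alpha$.

By the choice of $p$, there is $\bar\alpha=\bar\alpha(\Gamma)$ such that steps with $\alpha\ge\bar\alpha$ do not decrease $\Phi$. Any other step decreases it by at most $b\Gamma\bar\alpha\sum_{r\ge1}w_r/r=:C'$. Hence $\Phi(x_k)\ge-C'N$.

Since $\sum_{r\le\kappa}w_r\ge\kappa\log^{-p}(\kappa+2)$, some coordinate satisfies $\log x_k^r\ge-C'N\log^p(\kappa+2)/\kappa$. Finally, $\|x_0\|=\sqrt\kappa$. □

*Remark 3.3.* On this same function, gradient descent with silver steps [1] is polynomially faster than every sequence allowed in Theorem 3.2.

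## 4. Convergence rate for monotone equations

We may assume $\Gamma\ge2$. In this section $c$, $C$ and the constants in $O(\cdot)$ depend only on $\Gamma$, and $\kappa$ is sufficiently large. Put $\kappa_0=\kappa/9$ and $d=\lceil\kappa^2\rceil$.

The operator is assembled from cells, each of which can store a slowly decaying oscillation. A long trial step leaves the curved path of the iterates. We can therefore change the operator at the trial point without changing it along the path. The change is designed so that accepting the step starts an oscillation in a new cell.

### The cells

View $\mathbb C^d$ as a real Euclidean space with $\|y\|^2=\frac1d\sum_r|y_r|^2$, so that $\mathbf 1=(1,\dots,1)$ is a unit vector. A *cell* is a copy of $\mathbb R\times\mathbb C^d$, with points $w=(t,y)$, together with parameters $1/\kappa_0\le\omega\le1/22$ and $0<\psi\le\omega$. Put
$$\xi_r=\omega(1+20r/d),\qquad \lambda_r=\psi+i\xi_r,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad v=\tfrac14(\sqrt{15},\mathbf 1).$$
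Then $\|v\|=1$ and $\omega\le|\lambda_r|\le22\omega$. Also
$$|1-\alpha\lambda_r|\ge\xi_r/|\lambda_r|\ge\tfrac12\qquad(\alpha\in\mathbb R). \tag{4.1}$$

The whole space is an orthogonal sum of finitely many cells. Each cell has at most one *parent* cell. On a cell $\beta$ we define
$$F_\beta(x)=(0,\Lambda_\beta y_\beta)+u_\beta v,\qquad u_\beta=\big(\varphi_\beta+\langle v,w_\beta\rangle\big)_+ . \tag{4.2}$$
Here $\varphi_\beta\ge0$ is a function of the $y$-coordinate of the parent of $\beta$, and $\varphi_\beta=0$ if there is no parent.

The functions $\varphi_\beta$ are *admissible* if, for each cell $\pi$, the vector of the functions $\varphi_\beta$ belonging to its children is $\sqrt{\psi_\pi}$-Lipschitz in $y_\pi$ and vanishes at $y_\pi=0$.

**Lemma 4.1.** *If the $\varphi_\beta$ are admissible, then $F$ is monotone and $3$-Lipschitz, and*
$$S=\{x:\ y_\beta=0,\ t_\beta\le0\text{ for all }\beta\}.$$
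*Moreover,*
$$\|\Lambda_\beta y_\beta\|\le2\|F_\beta(x)\|,\qquad\operatorname{dist}(x,S)\le3\kappa_0\|F(x)\|. \tag{4.3}$$

*Proof.* Let $\Delta$ denote the difference between values at two points. The positive part satisfies
$$\Delta u_\beta\big(\Delta\varphi_\beta+\langle v,\Delta w_\beta\rangle\big)\ge(\Delta u_\beta)^2,$$
so $\Delta u_\beta\langle v,\Delta w_\beta\rangle\ge-\frac14(\Delta\varphi_\beta)^2$. By admissibility,
$$\langle\Delta F,\Delta x\rangle\ge\sum_\beta\psi_\beta\|\Delta y_\beta\|^2-\tfrac14\sum_\beta(\Delta\varphi_\beta)^2\ge0 .$$
The Lipschitz bound follows from $\|\Lambda_\beta\|\le1$ and $\|\Delta u\|\le\|\Delta\varphi\|+\|\Delta x\|\le2\|\Delta x\|$.

The first coordinate of (4.2) gives $u_\beta\le\frac4{\sqrt{15}}\|F_\beta\|$. This implies the first inequality in (4.3), and hence $\|y_\beta\|\le2\kappa_0\|F_\beta\|$. Since $\varphi_\beta\ge0$, we also have $\frac{\sqrt{15}}4t_\beta\le u_\beta+\frac14\|y_\beta\|$, so $(t_\beta)_+\le\kappa_0\|F_\beta\|$.

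Finally, $F$ vanishes on the displayed set because $\varphi_\beta(0)=0$. The two estimates just obtained identify this set with $S$ and give the error bound. □

### Separation of trial points

Fix a length $m>0$, and put
$$\vartheta=m\omega,\qquad\chi(\alpha)=\min\{1,(\alpha/m-1)_+\}.$$

**Lemma 4.2.** *There are $\vartheta_0,c_0,c_1\in(0,1/44]$, depending only on $\Gamma$, with the following property. Suppose that $\vartheta\le\vartheta_0$ and $\psi\le\vartheta^2\omega$. Take at most $d$ pairs $(\alpha_l,\zeta_l)$ satisfying (2.1) and $\alpha_l<2m$, and put*
$$s=\sum_l\zeta_l,\qquad\rho(\lambda)=\prod_l(1-\zeta_l\lambda+\alpha_l\zeta_l\lambda^2).$$

(i) *If $\sum_l(\psi\zeta_l+\omega^2\alpha_l\zeta_l)\le c_0$, then $\frac12\le|\rho(\lambda_r)|\le2$ for all $r$.*

(ii) *Let $\alpha,\alpha'\ge0$ with $\max\{\alpha,\alpha'\}\ge m$, and let $E_r=\rho(\lambda_r)(1-\alpha\lambda_r)-(1-\alpha'\lambda_r)$. Then*
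$$\|E\|\ge c_1\vartheta^2\big(\min\{1,s/m\}+|\chi(\alpha)-\chi(\alpha')|\big).$$

*Proof.* Let $\lambda=\psi+i\xi$ with $\omega\le\xi\le21\omega$. Each factor of $\rho$ is $1+O(\vartheta)$, and its principal logarithm is $-\zeta_l\lambda+O(\alpha_l\zeta_l\omega^2)$. Taking real parts proves (i).

For (ii), write the sum of these logarithms as $\varrho-i\Theta$. Expanding to one more order and using $\psi\le\vartheta^2\omega$ gives
$$\varrho-i\Theta=-is\xi-B\xi^2+O(\vartheta^2s\omega),\qquad B=\sum_l(\alpha_l\zeta_l-\zeta_l^2/2). \tag{4.4}$$
Here $|B|\le Cms$, and (2.1) gives $B\ge-(\frac12-\frac1\Gamma)s^2$. Differentiating the logarithms gives $d\Theta/d\xi=s(1+O(\vartheta))$.

*Case 1: $s\omega\ge1/2$.* The values $\Theta(\xi_r)$ increase by increments within ten percent of $20s\omega/d$. This number is at most $40\Gamma\vartheta$, because $s\le2\Gamma md$. The values span an interval of length at least $8.5>2\pi+2\pi/3$. Hence any prescribed arc of length $2\pi/3$ contains $\Theta(\xi_r)$, modulo $2\pi$, for a fixed positive fraction of the indices $r$.

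Put $M_r=(1-\alpha'\lambda_r)/(1-\alpha\lambda_r)$. Its imaginary part has the sign of $\alpha-\alpha'$, so all the $M_r$ lie in the closed upper half-plane, or all lie in the closed lower one. Choose the arc so that $\rho(\lambda_r)$ lies in the opposite half-plane, at an angle of at least $\pi/6$ from the real axis. For these indices, (4.1) gives
$$|E_r|=|1-\alpha'\lambda_r|\,|\rho(\lambda_r)/M_r-1|\ge\tfrac14 .$$
Thus $\|E\|\ge c$, which suffices.

*Case 2: $s\omega<1/2$.* We use only the indices with $\xi_r\le2\omega$, which form at least a fraction $1/40$ of all indices. We drop the subscript $r$. Now $s\xi\le1$, and (4.4) yields
$$\varrho=O(\vartheta),\qquad\Theta=s\xi(1+O(\vartheta^2)),\qquad|\rho-1|\le2s\xi .$$
We first show that
$$|E|\ge c\,\vartheta s\omega. \tag{4.5}$$

The real-linear functional $\ell(q)=\operatorname{Im}(\lambda\bar q)/\xi$ has norm at most $2$, and $\ell(1-\alpha'\lambda)=1$. Therefore
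$$2|E|\ge-\ell(E)=1-e^{\varrho}\Big(\cos\Theta+\frac\psi\xi\sin\Theta\Big)+\frac{\alpha|\lambda|^2}{\xi}e^{\varrho}\sin\Theta .$$
By (4.4), the lower bound on $B$, and $\cos(s\xi)\le e^{-s^2\xi^2/2}$,
$$e^\varrho\cos\Theta\le e^{-s^2\xi^2/\Gamma}+O(\vartheta^2s\omega).$$
It follows that
$$2|E|\ge c\,\omega^2s(s+\alpha)-C\vartheta^2s\omega .$$
If $s+\alpha\ge m/4$, this proves (4.5) for small $\vartheta_0$.

For the remaining possibility we use the identities
$$E=(\alpha'-\alpha)\lambda+(\rho-1)(1-\alpha\lambda)=(\alpha'-\alpha)\lambda\rho+(\rho-1)(1-\alpha'\lambda). \tag{4.6}$$
If $s+\alpha<m/4$, then $\alpha'\ge m$. The first identity gives
$$|E|\ge\tfrac34m\xi-\tfrac12m\xi(1+O(\vartheta))\ge\vartheta/5,$$
so (4.5) holds again.

Since $\vartheta s\omega=\vartheta^2s/m$, inequality (4.5) accounts for the first term in (ii). If $\chi(\alpha)\ne\chi(\alpha')$, then one of $\alpha,\alpha'$ is less than $2m$. The corresponding identity in (4.6), together with (4.5), gives
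$$\vartheta|\chi(\alpha)-\chi(\alpha')|\le\omega|\alpha-\alpha'|\le C(|E|+s\omega)\le C|E|/\vartheta .$$
This accounts for the second term. □

### The resisting oracle

Put $c_2=c_1/(6\Gamma)$ and $K=(4\Gamma/c_2)^2$. Choose $j_0\ge1/\vartheta_0$ so that $2^j\ge Kj^7$ for all $j\ge j_0$. A cell of *level* $j\ge j_0$ and *grade* $h\ge0$ has parameters
$$m=2^j,\qquad\omega=2^{-h}\omega_j,\qquad\psi=Kj^62^{-h}\omega^2,\qquad\text{where }\ \omega_j=\frac1{j2^j}.$$
Then $\vartheta=2^{-h}/j\le\vartheta_0$ and $\psi\le\vartheta^2\omega$, so Lemma 4.2 applies.

We use only the pairs $(j,h)$ with $\omega\ge1/\kappa_0$. The highest level $j_1$ has $\omega_{j_1}\le4/\kappa_0$, and the highest grade of each level has $\omega<2/\kappa_0$.

A *generation* of level $j$ consists of one cell of each grade. It is *loaded with amplitude $a$* if its cell of grade $h$ is at the point $-4\cdot2^{-h}a\,v$ for every $h$. At $x_0$, one generation of each level is loaded, with amplitude $1/(\kappa_0\omega_j)\le2^{j-j_1}$. These cells have no parent. All other cells start at the origin. Summing two geometric series gives $\|x_0\|\le6$.

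Fix a deterministic $\Gamma$-balanced rule and an integer $N<d$. We answer its queries by (4.2), choosing the values of the $\varphi_\beta$ as they are needed, until it has accepted $N+1$ steps. Cells not yet used get the value $\varphi_\beta=0$. Each level is handled separately, as follows.

1. **Epochs.** The accepted steps with $\alpha_k\ge2m$ divide the run into epochs. In each epoch one generation is *active*. It starts the epoch loaded, with some amplitude $a$. The current *cost* of the epoch is $W=\sum(Kj^6\zeta_l+\alpha_l\zeta_l)$, summed over its steps so far with $\alpha_l<2m$. An active cell is *valid* while $\omega^2W\le c_0$.

2. **Reserves.** Each valid cell has its own *reserve*, a generation of previously unused cells that become its children. It receives a new reserve at the start of the epoch and after each accepted step with $m<\alpha_k<2m$.

3. **Prescribed values.** For a valid cell of grade $h$, put $\nu=c_2\sqrt\psi\,\vartheta^22^{-h}a$. At the trial point $z_k$, the cell of grade $h'$ in its current reserve gets
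$$\varphi=2^{-h'}\nu\,\chi(\alpha_k). \tag{4.7}$$
Its other children, past or future, get $0$ there. At the iterate $x_k$, all its children get $0$.

4. **Retirement.** A cell retires when it ceases to be valid or when the epoch or the run ends. We then extend the values prescribed for its children, together with the value $0$ at $y=0$, to a $\sqrt\psi$-Lipschitz map of $y$. Each coordinate is truncated to $[0,2^{-h'}\nu]$. This map is used for all later queries.

5. **Transfer.** When an epoch ends, the current reserve of the valid cell of lowest grade becomes the next active generation. If at some moment no cell is valid, the level is *abandoned* and gets no further active generation.

Rule 4 uses Kirszbraun's theorem [8]: a Lipschitz map from any subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. The next lemma verifies its hypothesis. In all, $O(N\log^3\kappa)$ cells suffice, so the dimension can be fixed in advance and is at most $\kappa^5$.

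**Lemma 4.3.** *The construction is well defined. All its answers are values of a single operator (4.2) with admissible $\varphi_\beta$. Moreover:*

(i) *In a valid cell of grade $h$, we have $\|y\|\ge2^{-h}a/4$ at both $x_k$ and $z_k$.*

(ii) *A transfer from grade $h$ loads the next generation with an amplitude $a'\ge2^{1-5h}a$.*

*Proof.* We use induction over the epochs. Write $A=2^{-h}a$. The induction hypothesis is that the active generation starts loaded and that each of its cells satisfies $\varphi_\beta\le2A$ everywhere. This holds in the first epoch.

*Motion of a valid cell.* The cell starts at $t=-\sqrt{15}A$, $y=-A\mathbf 1$. For this $t$ and any $\|y\|\le3A$, we have $\langle v,w\rangle\le-3A$, and hence $u=0$.

Suppose that at $x_k$ the coordinate $t$ is unchanged and $y_r=-A\rho(\lambda_r)$, where $\rho$ is the product over the accepted steps of the epoch. Since $\psi\le Kj^6\omega^2$, validity and Lemma 4.2(i) give
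$$A/2\le|y_r|\le2A. \tag{4.8}$$
Thus $u=0$ at $x_k$, and the trial coordinate is $(I-\alpha_k\Lambda)y$ for every $\alpha_k$. If $\alpha_k<2m$, its norm is at most $2A(1+44\vartheta)$. Decreasing $\vartheta_0$ to at most $1/88$ beforehand, we may bound this by $3A$. Then $u=0$ at $z_k$ too, and the formula for $y$ persists. Statement (i) follows from (4.8) and (4.1).

*The prescribed values are Lipschitz.* Regard an iterate as a trial point with step size $0$. Take two points at which the cell is valid, the earlier with step size $\alpha'$ and the later with step size $\alpha$. If both step sizes are at most $m$, all prescribed values are zero. Otherwise apply Lemma 4.2(ii) to the accepted steps between the two points. With (4.8), it gives
$$\|\Delta y\|\ge\tfrac12c_1\vartheta^2A\,D,\qquad D=\min\{1,s/m\}+|\chi(\alpha)-\chi(\alpha')| .$$

If the reserve is the same at both points, then $\|\Delta\varphi\|\le2\nu|\chi(\alpha)-\chi(\alpha')|$. If it differs, then $\|\Delta\varphi\|\le3\nu$. In that case a step with $\alpha_l>m$ was accepted in between, so $s\ge m/\Gamma$ by (2.1). In both cases,
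$$\|\Delta\varphi\|\le3\Gamma\nu D\le\sqrt\psi\,\|\Delta y\| .$$
Comparison with $y=0$ follows from (i), because $\|\varphi\|\le2\nu\le\sqrt\psi A/4$. The extension in rule 4 therefore exists. Truncation preserves both the Lipschitz constant and the prescribed values.

*Motion of a reserve.* A cell of a current reserve lies at the origin and has $F_\beta(x_k)=0$. Its trial coordinate is thus also the origin, and $F_\beta(z_k)=2^{-h'}\nu\chi(\alpha_k)v$. It stays at the origin until a step with $\alpha_k>m$ is accepted.

At a transfer, $\chi(\alpha_k)=1$ and $\zeta_k\ge2m/\Gamma\ge2$. So the reserve is loaded with amplitude $a'=\zeta_k\nu/4$. Its functions $\varphi_\beta$ are bounded by $2^{-h'}\nu\le2\cdot2^{-h'}a'$, which is the induction hypothesis. Substituting the parameters gives $\nu=4\Gamma\,2^{-9h/2}a/m$, and (ii) follows.

*Consistency.* Before a cell becomes active, its $y$-coordinate is $0$ at every queried point. The zero values given to its future children during that time therefore agree with the final functions. While it is valid, the values are those of rule 3, and afterwards they come from the extension. Cells that are never used keep $\varphi_\beta=0$. □

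Fix an index $k$ such that at most $N$ of the steps $l<k$ were accepted. Among these accepted steps, let $n_j$ count those with $\alpha_l\ge2^{j+1}$, and put
$$T_j=\sum_{\alpha_l<2^{j+1}}\zeta_l,\qquad G_j=\sum_{\alpha_l<2^{j+1}}\alpha_l\zeta_l,\qquad W_j=Kj^6T_j+G_j .$$

**Lemma 4.4.** *If $j_0\le j\le j_1$ and $W_j\le c_0\kappa_0^2/4$, then*
$$\min\{\|F(x_k)\|,\|F(z_k)\|\}\ge\frac1{8\kappa_0}\,2^{\,n_j-5\omega_j^2W_j/c_0}.$$

*Proof.* The costs of the epochs of level $j$ add up to $W_j$. The highest grade has $\omega<2/\kappa_0$, so it has always been valid, and the level has not been abandoned.

Let $h$ be the lowest valid grade when the cost of the current epoch is $W$. If $h\ge1$, then grade $h-1$ is invalid, so $h\le4^{h-1}<\omega_j^2W/c_0$. Thus $h\le\omega_j^2W/c_0$ in all cases.

By (4.3) and Lemma 4.3(i), both residuals are at least $4^{-h}\omega_ja/8$, where $a$ is the present amplitude. The initial amplitude was $1/(\kappa_0\omega_j)$, and there have been $n_j$ transfers. Apply Lemma 4.3(ii) to each of them, and add the bounds on $h$ over all epochs. □

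We can now prove the main result.

**Theorem 4.5.** *For every $\Gamma\ge1$ there is $c>0$ such that the following holds for all sufficiently large $\kappa$, in some dimension $n\le\kappa^5$. Given $L,R>0$, a starting point $x_0$ and a deterministic $\Gamma$-balanced rule, there is an operator $F$ such that:*

- *(A1)–(A3) hold with $\mu=L/\kappa$, no solution is isolated, and $\operatorname{dist}(x_0,S)\le R$;*
- *whenever at most $c\kappa^2/\log^6\kappa$ steps have been accepted before iteration $k$,*
$$\min\{\|F(x_k)\|,\|F(z_k)\|\}\ge\frac{LR}{32\kappa}.$$

*Proof.* Run the construction with $N=\lfloor c\kappa^2/\log^6\kappa\rfloor$, where $c$ is fixed below. Suppose that at most $N$ steps were accepted before iteration $k$, and that one of the two residuals is less than $1/(16\kappa_0)$. We prove by induction on $j=j_0,\dots,j_1$ that
$$W_j\le c_0\kappa_0^2/80,\qquad n_j+1<5\omega_j^2W_j/c_0. \tag{4.9}$$
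By Lemma 4.4, the first inequality implies the second.

Assume (4.9) at all levels $q<j$. For these levels,
$$n_q\le C4^{-q}(q^4T_q+q^{-2}G_q).$$
At most $n_q$ accepted steps have $2^{q+1}\le\alpha_l<2^{q+2}$, and each of them has $\zeta_l\le\Gamma2^{q+2}$. Hence
$$T_{q+1}-T_q\le C2^{-q}(q^4T_q+q^{-2}G_q),\qquad G_{q+1}-G_q\le C(q^4T_q+q^{-2}G_q).$$
Also $T_{j_0},G_{j_0}\le CN$.

The quantity $V_q=T_q+(2/3)^qG_q$ therefore satisfies $V_{q+1}\le(1+Cq^{-2})V_q$. So $T_q\le CN$ for $q\le j$. Then $G_{q+1}\le(1+Cq^{-2})G_q+CNq^4$, which gives $G_j\le CNj^5$. Consequently
$$W_j\le CNj^6,$$
with $C$ independent of $j$, $N$ and $\kappa$. Since $j\le\log_2\kappa$, a sufficiently small $c$ gives the first inequality in (4.9). The induction is complete.

At the top level we have $\omega_{j_1}\le4/\kappa_0$, so (4.9) gives $n_{j_1}+1<1$, which is impossible. Both residuals are thus at least $1/(16\kappa_0)$.

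Finally, replace $F$ by $x\mapsto\frac{LR}{18}F(6x/R)$ and translate to the given starting point. This multiplies both step sizes by the same constant, so it preserves (2.1). By Lemma 4.1, the new operator is $L$-Lipschitz and satisfies (A3) with $\mu=L/(9\kappa_0)=L/\kappa$. The initial distance is at most $R$, and the residual bound becomes $LR/(32\kappa)$. □

**Corollary 4.6.** *Consider a deterministic $\Gamma$-balanced rule defined in every dimension.*

(i) *For every $N\ge2$ there is a problem satisfying (A1) and (A2), with $\operatorname{dist}(x_0,S)\le R$, on which*
$$\min_{k\le N}\|F(x_k)\|\ge\frac{cLR}{\sqrt N\log^3N}.$$

(ii) *Let $\kappa$ be large, $M\ge1$ and $q\in(0,1)$. If the rule guarantees $\operatorname{dist}(x_k,S)\le Mq^k\operatorname{dist}(x_0,S)$ on all problems satisfying (A1)–(A3), then*
$$1-q\le\frac{C\log^6\kappa\,\log(M\kappa)}{\kappa^2}.$$

*Proof.* For (i), take $\kappa=C\sqrt N\log^3N$ with $C$ large. For (ii), take $k=\lfloor c\kappa^2/\log^6\kappa\rfloor$. Theorem 4.5 and (A2) give $Mq^k\ge1/(32\kappa)$, and $1-q\le\log(1/q)$. □

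By Lemma 2.3, both bounds are sharp up to their logarithmic factors.

## 5. Conclusion

For deterministic balanced rules, the optimal dimension-free exponents of (1.2) on monotone equations are those of a constant step: $N^{-1/2}$ for the residual, and $\kappa^2$ under an error bound. No spectral formula or line search in this class improves them. For convex optimization, the exponent of $\kappa$ likewise cannot be improved when $\zeta_k\le\Gamma\alpha_k$ with $\Gamma<4$. These are worst-case statements, and they do not exclude gains on particular problems.

Theorem 4.5 does not cover randomized rules, accepted steps whose ratio $\zeta_k/\alpha_k$ tends to zero or infinity, or search directions other than $-F(x_k)$, such as conjugate gradient directions. It also remains open whether the logarithmic factors can be removed, and whether Theorem 3.2 has an analogue for $\Gamma\ge4$.

## References

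[1] J. M. Altschuler, P. A. Parrilo, *Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule*, J. ACM, **72** (2025).

[2] J. Barzilai, J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., **8** (1988), 141–148.

[3] Y. Cai, A. Oikonomou, W. Zheng, *Finite-time last-iterate convergence for learning in multi-player games*, NeurIPS, 2022.

[4] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, *Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems*, COLT, 2020.

[5] E. Gorbunov, N. Loizou, G. Gidel, *Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, AISTATS, 2022.

[6] K. Hamiss, M. Alshahrani, M. N. Syed, *Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity*, arXiv:2605.15570.

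[7] Y. Jeong, Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100.

[8] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., **22** (1934), 77–108.

[9] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, **12** (1976), 747–756.

[10] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26** (2016), 57–95.

[11] K. Liu, Y. Ye, *Silver rate is (almost) optimal for gradient descent: the strongly convex case*, arXiv:2609.26873.

[12] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] H. Shugart, J. M. Altschuler, *Negative stepsizes make gradient-descent-ascent converge*, preprint, 2025.

[14] M. V. Solodov, B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 355–369.

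[15] M. V. Solodov, B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., **6** (1999), 59–70.

[16] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., **60** (1995), 237–252.

[17] Y. Wu, W. Zheng, Y. Cai, H. Luo, *Accelerating min-max optimization via power-law stepsizes*, preprint, 2026 (bibliographic details quoted from memory).

[18] T. Yoon, E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm*, ICML, 2021.

[19] Z. Yu, X. Gan, *Global and local R-linear convergence of a spectral projected gradient method for convex optimization with singular solution*, J. Nonlinear Sci. Appl., **9** (2016).

[20] L. Zhang, W. Zhou, *Spectral gradient projection method for solving nonlinear monotone equations*, J. Comput. Appl. Math., **196** (2006), 478–484.

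[21] *Adaptive gradient descent breaks the silver rate*, arXiv:2612.38130.
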